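\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\LARGE \bf On universality of the logit dynamics in routing games\\ with two populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The logit dynamics is studied in routing games with only two populations of users, on multigraphs obtained from a rooted tree by merging the leaves into the destination. It is proved that every such game has exactly one logit fixed point, and that this family of games is nevertheless universal. Given a noise level, every smooth vector field without zeros on a closed manifold is reproduced, up to a time scale and an arbitrarily small $C^1$ error, on a locally attracting invariant manifold of a suitable game with affine, strictly increasing delays. Thus two populations can sustain any finite number of stable cycles, or chaotic attractors of arbitrarily high dimension. A game with seven routes is also given in which, for every small enough noise, an open set of trajectories stays uniformly away from the unique Wardrop equilibrium. The main proof embeds any flow without fixed points in a small perturbation of a rotation.
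\end{abstract}

\section{INTRODUCTION}

In a routing game a continuum of users travels across a network, and the delay of each road grows with its flow. When all users evaluate delays in the same way, the long-run behaviour is well understood. Wardrop equilibria \cite{wardrop} minimize a convex potential \cite{beckmann}. The logit dynamics, which describes users who keep revising their routes with some noise, has a globally asymptotically stable fixed point on every network \cite{sandholm}.

Applications often call for two classes of users, for instance drivers who rely on different sources of information, or who weigh time and congestion charges differently. Each class then has its own delay functions, and in general the potential is lost. Equilibria still exist \cite{schmeidler}, but heterogeneous games may have several of them \cite{konishi}, \cite{milchtaich}.

Cianfanelli and Como \cite{cc19} proved that global stability survives, for any number of populations, on networks with parallel routes and on their series compositions. They asked whether on other networks the dynamics always settles at one of the equilibria. Later work established local stability of strict equilibria at small noise, global stability at large noise, and global stability in a class of monotone games \cite{cct}, \cite{cc23}. The failure of global stability observed in \cite{cc19}, \cite{cct} is the coexistence of two stable fixed points in a game with three populations. One could therefore hope for convergence at least when there are two populations and the fixed point is unique.

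We show that this hope fails in a very strong sense. We consider networks whose routes split like the branches of a tree and meet again only at the destination. With two populations, the fixed point on these networks is always unique. Yet every smooth flow without fixed points on a closed manifold can be approximated, up to a time scale, on a locally attracting invariant manifold of such a game (Theorem \ref{main}). The tree depends on the flow and on the accuracy, and the delays are affine and strictly increasing. Hence the passage from global stability to attractors of unbounded complexity takes place between one population and two. We also exhibit one small game in which non-convergence persists as the noise vanishes (Theorem \ref{small}). This answers the question of \cite{cc19} in the negative.

The closest results that we know of concern other models. Smale \cite{smale} embedded arbitrary dynamics in competitive systems, and Andrade \emph{et al.} \cite{andrade} approximated arbitrary dynamics by the replicator equation of a matrix game. There the interactions can be chosen freely, whereas here they all arise from two separable cost functions on one tree. Chaos in homogeneous routing games is known for discrete-time learning with a large effective step size \cite{chotibut}, \cite{bielawski}. Ghosh \cite{ghosh} gives non-convergent best-response dynamics for atomic splittable players, including two players on a series-parallel network. Unlike our users, such players take into account the congestion that they cause.

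Section II introduces the games and the networks. Section III states the results and reduces the main one to three intermediate statements. Section IV contains examples, and Section V lists open problems. The proofs are completed in the appendices.

\subsection{Notation}
Smooth means $C^\infty$. A closed manifold is a compact smooth manifold without boundary, equipped with a fixed Riemannian metric. A vector field $Z$ acts on functions by $Z\theta=\nabla\theta\cdot Z$, and a matrix $A$ is identified with the field $y\mapsto Ay$. If $Z$ is tangent to the image of an embedding $\iota$, then $\iota^*Z$ is the induced field on the domain of $\iota$. A matrix is Hurwitz if all its eigenvalues have negative real part.

\section{MODEL DESCRIPTION}

We use the model of \cite{cc19}. Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a directed multigraph, and let $\mathcal{R}$ be the set of routes from the origin $o$ to the destination $d$. Population $p$ has a throughput $\tau^p>0$ and, for each edge $e$, a continuous non-decreasing delay function $d_e^p:\R_+\to\R_+$. Its route flow $z^p\in\R_+^{\mathcal R}$ has entries that add up to $\tau^p$. A \emph{state} is a list of route flows, one for each population, and $\mathcal Z$ is the set of states. Aggregate flows and route costs are
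\begin{equation*}
z=\sum_p z^p,\qquad f_e=\sum_{r\ni e}z_r,\qquad c_r^p(z)=\sum_{e\in r}d_e^p(f_e).
\end{equation*}

\begin{definition}[Wardrop equilibrium]
A route is \emph{optimal} for population $p$ if it minimizes $c^p_r(z)$ over $r\in\mathcal R$. A state is a Wardrop equilibrium if every population uses only routes that are optimal for it.
\end{definition}

\medskip

\begin{definition}[Tree multigraph]
A tree multigraph is obtained from a finite tree with root $o$, with edges directed away from $o$, by merging all the leaves into $d$.
\end{definition}

\medskip

In a tree multigraph the last edge of a route belongs to no other route. Networks with parallel routes are the case in which only the root branches. Every tree multigraph is series-parallel.

\subsection{Existence and uniqueness of equilibrium}
Existence follows from \cite{schmeidler}. Milchtaich \cite{milchtaich} determined the undirected networks on which strictly increasing delays give unique equilibrium edge flows for any number of populations. Not all tree multigraphs have this property: the three-population game with several equilibria studied in \cite{konishi}, \cite{cc19} lives on the binary tree with four leaves. For atomic splittable routing, Bhaskar \emph{et al.} \cite{bhaskar} showed that two players are special, since their equilibrium is unique on series-parallel networks. Proposition \ref{unique} below adapts their idea to logit fixed points.

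\section{Logit dynamics and its universality}

With inverse noise level $\eta>0$, the logit dynamics is
\begin{equation}
\label{logit}
\dot z_r^p=\tau^p\pi_r^p(z)-z_r^p,\qquad
\pi_r^p(z)=\frac{e^{-\eta c_r^p(z)}}{\sum_{s\in\mathcal R}e^{-\eta c_s^p(z)}}.
\end{equation}

\begin{proposition}[Uniqueness]
\label{unique}
For every game with two populations on a tree multigraph and every $\eta>0$, the dynamics \eqref{logit} has exactly one fixed point.
\end{proposition}

\medskip
The proof is in Appendix A. Our main result says that, away from this fixed point, the dynamics can be arbitrary up to approximation.

\begin{theorem}[Universality with two populations]
\label{main}
Let $Y$ be a smooth vector field without zeros on a closed manifold $M$, and let $\varepsilon,\eta>0$. There exist a tree multigraph, a game on it with two populations and affine, strictly increasing delays, and a $C^2$ embedding $\iota$ of $M$ in the relative interior of $\mathcal Z$, such that:
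\begin{enumerate}
\item $\iota(M)$ is invariant under \eqref{logit} and attracts all nearby trajectories exponentially;
\item the vector field $Z$ of \eqref{logit} satisfies $\|c\,\iota^*Z-Y\|_{C^1}<\varepsilon$ for some constant $c>0$;
\item the unique fixed point is locally exponentially stable.
\end{enumerate}
These properties persist, with a nearby embedding, under small changes of $\eta$ and of the coefficients of the delays.
\end{theorem}

\medskip

\begin{remark}
One population would not suffice, because the dynamics is then globally stable. The assumption on the zeros of $Y$ cannot be dropped either. Two nondegenerate zeros would survive a $C^1$-small error, contradicting Proposition \ref{unique}.
\end{remark}

\medskip
In Theorem \ref{main} the game depends on $\eta$, and the motion on $\iota(M)$ may involve a small fraction of the throughput. The next result concerns a single game as the noise vanishes.

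\begin{theorem}[Non-convergence at vanishing noise]
\label{small}
There is a game with two populations and affine non-decreasing delays, on a tree multigraph with seven routes, that has a unique Wardrop equilibrium and the following property. There exist $c,\eta_0>0$ and a nonempty relatively open set $U\subseteq\mathcal Z$ such that, for every $\eta\ge\eta_0$, no trajectory of \eqref{logit} starting in $U$ converges, and its edge flows stay at distance at least $c$ from the equilibrium edge flows at all times.
\end{theorem}

\medskip
This game is described in Example \ref{seven} and analyzed in Appendix E.

The proof of Theorem \ref{main} has three steps. Lemma \ref{rotation} places $Y$ inside a small perturbation of a linear rotation. Proposition \ref{filter} rewrites that system as a chain of identical filters with a scalar feedback that has positive coefficients. Proposition \ref{game} builds the chain and the feedback out of two populations. The following notion, in which $M$, $Y$ and $\varepsilon$ are fixed, is carried through these steps.

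\begin{definition}[Realization]
\label{realize}
A $C^2$ vector field $Z$ with flow $\varphi_t$ \emph{realizes} $Y$ if it has a zero with Hurwitz Jacobian, and there is a $C^2$ embedding $\iota$ of $M$ with invariant image such that:
\begin{enumerate}
\item $\|c\,\iota^*Z-Y\|_{C^1}<\varepsilon$ for some $c>0$;
\item for some $C>0$ and $0<2\lambda<\Lambda<1$, the norm of $D\varphi_t$ is at most $Ce^{\lambda|t|}$ on the tangent bundle of $\iota(M)$ for $t\in\R$, and at most $Ce^{-\Lambda t}$ on the normal (quotient) bundle for $t\ge0$.
\end{enumerate}
\end{definition}

\medskip
The second condition makes $\iota(M)$ an exponentially attracting, $2$-normally hyperbolic manifold. Realization does not depend on the choice of smooth coordinates, and it has three standard properties.

\smallskip
\noindent\textbf{(P1)} If $Z$ realizes $Y$, so does every field that is sufficiently $C^2$-close to $Z$ near $\iota(M)$ and near the zero. Indeed, a compact $2$-normally hyperbolic manifold persists under such a perturbation as a $C^2$-close invariant manifold, with nearby rates \cite[Thm.~4.1]{hps}, \cite{fenichel71}.

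\smallskip
\noindent\textbf{(P2)} Suppose that the restriction of $Z$ to a locally invariant submanifold realizes $Y$. If the linearized flow normal to that submanifold is $O(e^{-\Lambda' t})$ for every $\Lambda'<1$, then $Z$ realizes $Y$. This holds because the linearized flow is block triangular.

\smallskip
\noindent\textbf{(P3)} Consider a smooth system $\dot x=F(x,y,\sigma)$, $\sigma\dot y=G(x,y,\sigma)$. Let $y_0$ be smooth near a closed ball, with $G(x,y_0(x),0)=0$ and $D_yG(x,y_0(x),0)$ Hurwitz. If $F(x,y_0(x),0)$ realizes $Y$ inside the ball, then the full system realizes $Y$ for small $\sigma>0$. Indeed, by \cite{fenichel79} there is a locally invariant graph that is $C^3$-close to the graph of $y_0$ and attracts at a rate of order $1/\sigma$, so (P1) and (P2) apply.

\smallskip
Realizing prescribed fields on invariant manifolds of an enlarged system is a method that we borrow from the theory of parabolic equations \cite{polacik}. Our first step is in the spirit of \cite{nrt}, where strange attractors are found near quasi-periodic flows.

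\begin{lemma}[Flows near a rotation]
\label{rotation}
Let $Y$ be as in Theorem \ref{main}. There exist a real skew-symmetric matrix $A$ and smooth vector fields $Z_\omega$ such that:
\begin{enumerate}
\item the eigenvalues of $A$ are simple and are odd multiples of $\mathrm i$;
\item $Z_\omega-A$ tends to zero uniformly, with all its derivatives, as $\omega\to\infty$;
\item for large $\omega$, the field $Z_\omega$ realizes $Y$ inside a ball that does not depend on $\omega$.
\end{enumerate}
\end{lemma}

\medskip
The proof is in Appendix B.

Suppose that one population withdraws from an edge when other flow arrives on it. Slow variations of the incoming flow are then partly absorbed, while fast ones pass through. A chain of $m$ such filters, with input $\xi_0\in\R$ and state $a\in\R^m$, is the system
\begin{equation}
\label{chain}
\dot a_i=-a_i-\xi_i,\qquad \xi_i=\xi_{i-1}+a_i,\qquad 1\le i\le m.
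\end{equation}
We close the chain by the feedback
\begin{equation}
\label{feedback}
\sum_{k\in\mathcal K}\alpha_ke^{\ell_k(\xi)}=1,\qquad
\ell_k(\xi)=\sum_{i=0}^m\gamma_{ki}\xi_i .
\end{equation}
Call \eqref{feedback} \emph{admissible} if $\mathcal K$ is finite, all $\alpha_k$ and $\gamma_{ki}$ are positive, and $\sum_i\gamma_{ki}$ has the same value $N$ for all $k$. Then $\ell_k-N\xi_0$ is a linear function of $a$. So \eqref{feedback} determines $\xi_0$ as a smooth function of $a$, and \eqref{chain} becomes a vector field on $\R^m$.

\begin{proposition}[Realization by filters]
\label{filter}
Let $Y$ be as in Theorem \ref{main}. For some $m$ and some admissible feedback, the system \eqref{chain}--\eqref{feedback} realizes $Y$.
\end{proposition}

\medskip
The difficulty lies in the signs of the coefficients, which will become masses of users. Appendix C obtains $\gamma_{ki}>0$ from a theorem of P\'olya, and $\alpha_k>0$ from a change of coordinates that makes the feedback convex.

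\begin{proposition}[Realization by games]
\label{game}
Suppose that \eqref{chain}--\eqref{feedback} realizes $Y$ with an admissible feedback. Then so does \eqref{logit} with $\eta=1$, for some game on a tree multigraph with two populations and affine, strictly increasing delays. The invariant manifold and the zero lie in the relative interior of $\mathcal Z$.
\end{proposition}

\medskip
The proof is in Appendix D.

\begin{proof}[of Theorem \ref{main}]
Propositions \ref{filter} and \ref{game} give a game whose logit dynamics realizes $Y$ at $\eta=1$. Dividing its delays by the prescribed $\eta$ gives the same dynamics at that noise level. Definition \ref{realize} yields 1) and 2), together with a locally exponentially stable fixed point. It is the only fixed point by Proposition \ref{unique}. Persistence follows from (P1).
\end{proof}

\section{Examples}

The first example draws two consequences from Theorem \ref{main}. The second is the game of Theorem \ref{small}.

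\begin{example}
On the two-dimensional torus, the system $\dot x_1=1$, $\dot x_2=\sin(nx_2)$ has $n$ hyperbolic attracting cycles, which survive $C^1$-small errors. So two populations can have at least $n$ stable limit cycles, for any $n$.

Next, let $Y$ be the suspension of a hyperbolic automorphism of the $2n$-dimensional torus. This is a transitive Anosov flow, hence structurally stable \cite{anosov}. So two populations can have a hyperbolic attractor of dimension $2n+1$, with a dense orbit and positive topological entropy.

In both cases the behaviour occurs for an open set of affine delays on a suitable tree, and the game has a unique, locally stable fixed point. Computing this fixed point and checking its stability would give no warning of the other attractors.
\end{example}

\medskip

\begin{figure}
\begin{center}
\begin{tikzpicture}[>=latex]
\node[draw,circle] (o) at (0,0) {$o$};
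\foreach \i in {1,...,5} \node[draw,circle] (v\i) at (1.3*\i,0) {};
\node[draw,circle] (d) at (3.25,-2) {$d$};
\path[->] (o) edge node[above] {$e_1$} (v1)
(v1) edge node[above] {$e_2$} (v2)
(v2) edge node[above] {$e_3$} (v3)
(v3) edge node[above] {$e_4$} (v4)
(v4) edge node[above] {$e_5$} (v5)
(o) edge[bend right=20] node[below] {$0$} (d)
(v1) edge node[left] {$6$} (d)
(v2) edge node[left] {$1$} (d)
(v3) edge node[left] {$2$} (d)
(v4) edge node[left] {$3$} (d)
(v5) edge node[below] {$4$} (d)
(v5) edge[bend left=35] node[below] {$5$} (d);
\end{tikzpicture}
\end{center}
\caption{The multigraph of Example \ref{seven}. Each edge entering $d$ is labelled with the route that it ends.}
\label{fig}
\end{figure}

\begin{example}
\label{seven}
Consider Fig.~\ref{fig} with $\tau^1=\tau^2=150$, and let $L$ be a sufficiently large constant. The delays are affine, with the following slopes.
\begin{itemize}
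\item Population $1$ has slopes $1$, $L$, $L^2$ on $e_1$, $e_3$, $e_5$.
\item Population $2$ has slopes $1$, $L$ on $e_2$, $e_4$, and slope $L/10$ on the last edge of route $4$.
\end{itemize}
All other slopes are zero. Assign routes $0,1,3,5$ to population $1$ and routes $6,2,4$ to population $2$, and call $0$ and $6$ their \emph{default} routes.

Consider the state in which each population uses only its assigned routes, and routes $1,\dots,5$ carry the flows
\begin{equation*}
\bar z=(1,1,1,20,20).
\end{equation*}
Choose the constant terms on the last edges so that, in this state, the routes assigned to a population all have the same cost for it. Make the constants on its other routes so large that those routes are not optimal for it in any state.

This state is the unique Wardrop equilibrium. Nevertheless, in the limit of vanishing noise, routes $1$, $3$ and $2$ can take turns in attracting users, while routes $4$ and $5$ remain optimal and amplify the variations of the flow on route $3$.
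\end{example}

\medskip

\begin{remark}
The question in \cite{cc19} was posed for games with several equilibria that differ in their edge flows. Append to Example \ref{seven}, in series, two parallel edges with the same constant delay. The dynamics of the flows on the original edges is unchanged, and the game now has a continuum of such equilibria. So the answer is negative in that setting too.
\end{remark}

\section{Conclusions and future works}

On tree multigraphs, two populations always have a unique logit fixed point. Their logit dynamics can nevertheless approximate, on a locally attracting manifold and up to a time scale, every smooth flow without fixed points on a closed manifold. Uniqueness and local stability are therefore not enough to justify an equilibrium as the prediction of a two-class traffic model.

Our construction gives no useful bound on the size of the tree. It would be interesting to know how the dimension of the attractors can grow with the depth of the tree, and to determine the trees on which two populations always converge. It is also open whether a single game can display a prescribed attractor, with an amplitude bounded below, for all sufficiently small noise levels.

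\section*{Appendix A}
\section*{Proof of Proposition \ref{unique}}

A fixed point exists by Brouwer's theorem. At a fixed point all route flows are positive, and
\begin{equation}
\label{fp}
\log z_r^p-\log z_s^p+\eta\,(c_r^p-c_s^p)=0\qquad\forall r,s\in\mathcal R.
\end{equation}
Take two fixed points. Let $\delta_e^p$ be the change, from the first to the second, of the flow of population $p$ on edge $e$, and put $\delta_e=\delta_e^1+\delta_e^2$. Give $e$ the mark $(p,+)$ if $\delta_e^p>0$ and $\delta_e\ge0$, and the mark $(p,-)$ if $\delta_e^p<0$ and $\delta_e\le0$. Every edge with $(\delta_e^1,\delta_e^2)\ne(0,0)$ has at least one mark.

We prove two claims for every node $v\neq d$, by induction from the leaves to the root.
\begin{enumerate}
\item[(i)] The marks $(p,+)$ and $(p,-)$ do not both occur on edges leaving $v$.
\item[(ii)] If $v\ne o$, every mark of the edge entering $v$ occurs on some edge leaving $v$.
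\end{enumerate}

Suppose that (i) fails. By (ii) at the nodes below $v$, the two edges extend to paths ending at $d$ whose edges all carry the marks $(p,+)$ and $(p,-)$, respectively. Let $r$ and $s$ be the corresponding routes. Then $z_r^p$ increases, $z_s^p$ decreases, and $c_r^p-c_s^p$ does not decrease. This contradicts \eqref{fp}.

For (ii), by symmetry, suppose that the entering edge has the mark $(1,+)$ and no leaving edge has it. Some leaving edge has $\delta^1_e>0$. It must have $\delta_e<0$, and hence the mark $(2,-)$. The total change at $v$ is nonnegative, so another leaving edge has $\delta_e>0$. It must have $\delta^1_e\le0$, and hence the mark $(2,+)$. This contradicts (i).

Now let $v$ be a node at which the total flow of each population is unchanged, such as $o$. Suppose that an edge leaving $v$ has a mark, say $(1,+)$. Another leaving edge has $\delta_e^1<0$. By (i) it has $\delta_e>0$, and hence the mark $(2,+)$. Then some leaving edge has $\delta_e<0$, and so has the mark $(1,-)$ or $(2,-)$, against (i). Thus the flows on all edges leaving $v$ are unchanged. Descending from $o$, the two fixed points coincide.

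\section*{Appendix B}
\section*{Proof of Lemma \ref{rotation}}

\emph{Step 1: rotating coordinates.}
Since $Y$ has no zeros, $M$ is covered by finitely many open flow boxes $U_1,\dots,U_J$, with time coordinates $t_j$ satisfying $Yt_j=1$. Take each $U_j$ to be the middle third, in time, of a longer flow box. Then every visit to $U_j$ is followed by an absence that is at least as long. So an orbit segment of duration $T$ spends a time at least $T/2-O(1)$ outside $U_j$.

Choose compact sets $C_j\subset U_j$ that cover $M$, and smooth functions $\rho_j,\psi_j:M\to[0,1]$ as follows. The function $\rho_j$ is supported in $U_j$ and equals $1$ on an open neighbourhood $O_j$ of $C_j$. The function $\psi_j$ equals $0$ on $C_j$ and $1$ outside $O_j$. Embed $M$ in some $\R^n$. Put $\nu_j=(2n+3)^j$, $K=\sqrt\omega$, and
\begin{equation*}
V_j=\rho_j\,e^{-K\psi_j+\mathrm i\nu_j\omega t_j},\qquad h_j=Y\psi_j+1-\rho_j .
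\end{equation*}
Then $V=(V_j):M\to\C^J$ is smooth and $1\le|V|\le\sqrt J$. Differentiation gives
\begin{gather*}
YV_j=(\mathrm i\nu_j\omega-Kh_j)V_j+b_j,\\
b_j=\big[Y\rho_j+K\rho_j(1-\rho_j)\big]\,e^{-K+\mathrm i\nu_j\omega t_j},
\end{gather*}
because $\psi_j=1$ wherever the bracket is nonzero. Each derivative of $b_j$ is bounded by $e^{-\sqrt\omega}$ times a polynomial in $\omega$, and so tends to zero.

On $M\times\C^J$ consider the system
\begin{equation}
\label{skew}
\dot x=\frac{Y(x)}{\omega},\qquad
\dot v_j=\mathrm i\nu_jv_j+\frac{b_j(x)-Kh_j(x)v_j}{\omega}.
\end{equation}
As $\omega\to\infty$ it tends to the rotation $\dot x=0$, $\dot v_j=\mathrm i\nu_jv_j$, with all derivatives on compact sets. The graph $v=V(x)$ is invariant and carries exactly the field $Y/\omega$. Its tangential rate is therefore at most $\lambda_0/\omega$, with $\lambda_0>0$ depending only on $Y$.

Along a solution, $|v_j-V_j(x)|$ is multiplied in time $t$ by $\exp(-\frac K\omega\int_0^th_j)$. Since $\psi_j$ is bounded and $\rho_j=0$ outside $U_j$, we have $\frac1\omega\int_0^th_j\ge\frac{t}{2\omega}-O(1)$. So the normal rate of the graph is at least $K/(2\omega)$.

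\emph{Step 2: a linear ambient space.}
Set $x_0=1$ and
\begin{equation*}
E(x,v)=\big(x_l\,v_j^{2l+1}\big)_{0\le l\le n,\ 1\le j\le J}.
\end{equation*}
This map embeds $M\times(\C^J\setminus\{0\})$ in $\C^{(n+1)J}$. Indeed, the entries with $l=0$ give $v$, and any $j$ with $v_j\ne0$ then gives $x$. It carries the rotation to the linear field $A=\operatorname{diag}(\mathrm i(2l+1)\nu_j)$. The numbers $(2l+1)\nu_j$ are odd, positive and distinct, so $A$, seen as a real matrix, satisfies 1).

Let $\mathcal N$ be the image of $E$, and let $\mathcal N_0$ be its compact part where $1\le|v|\le\sqrt J$. Neither depends on $\omega$. On $\mathcal N$, system \eqref{skew} reads $Ay+H_\omega(y)$, where $H_\omega$ is tangent to $\mathcal N$ and tends to zero with all derivatives on compact sets.

Let $\Pi$ be the nearest-point projection onto $\mathcal N$, which is smooth near $\mathcal N_0$. Fix smooth cutoffs $\phi_0,\phi_1$ with disjoint compact supports, equal to $1$ near $0$ and near $\mathcal N_0$ respectively, with $\phi_1$ supported where $\Pi$ is smooth. Define
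\begin{align*}
Z_\omega(y)={}&Ay-\omega^{-1}\phi_0(y)\,y\\
&+\phi_1(y)\big[H_\omega(\Pi y)-K\omega^{-1}(y-\Pi y)\big].
\end{align*}
Then 2) holds, and the origin is a zero with Hurwitz Jacobian $A-\omega^{-1}I$.

Near $\mathcal N_0$, the vector $y-\Pi y$ is orthogonal to $A\Pi y+H_\omega(\Pi y)$, which is tangent to $\mathcal N$, and to $A(y-\Pi y)$. Hence
\begin{equation*}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}|y-\Pi y|^2=(y-\Pi y)\cdot Z_\omega(y)=-\tfrac K\omega|y-\Pi y|^2 .
\end{equation*}
So the linearized flow normal to the image of the graph is block triangular, with rates $K/(2\omega)$ and $K/\omega$. For large $\omega$, Definition \ref{realize} holds with $\iota(x)=E(x,V(x))$, $c=\omega$, $\lambda=\lambda_0/\omega$ and $\Lambda=K/(3\omega)$. Since $\iota(M)\subset\mathcal N_0$, this proves 3).

\section*{Appendix C}
\section*{Proof of Proposition \ref{filter}}

\emph{Step 1: positive linear coefficients.}
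Let $A$ and $Z_\omega$ be given by Lemma \ref{rotation}. With $s_1=s+1$ and $s_2=s+2$,
\begin{equation*}
s^2+\nu^2=(2s_1-s_2)^2+\nu^2(s_2-s_1)^2 .
\end{equation*}
So $\det(sI-A)$ is a positive definite homogeneous polynomial in $(s_1,s_2)$. P\'olya's theorem \cite[Sec.~2.24]{hlp} states that a homogeneous polynomial that is positive on $\R_+^2\setminus\{0\}$ has all its coefficients positive after multiplication by a high enough power of $s_1+s_2$. Hence, for some $n_0$,
\begin{align}
\chi(s)&:=(s+\tfrac32)^{n_0}\det(sI-A)\notag\\
&\phantom{:}=\sum_{i=0}^mq_i(s+1)^i(s+2)^{m-i},\qquad q_i>0, \label{chi}
\end{align}
where $m=\deg\chi$. Since $\chi$ is monic, $\sum_iq_i=1$.

Append to $A$ and to $Z_\omega$ a decoupled linear system given by one Jordan block of size $n_0$ with eigenvalue $-3/2$, and keep the same names. By (P2), items 2) and 3) of Lemma \ref{rotation} still hold. Now $A$ acts on $\R^m$, has characteristic polynomial $\chi$, and has one Jordan block for each eigenvalue. So there is a linear function $\theta_0$ such that $\theta_0,A\theta_0,\dots,A^{m-1}\theta_0$ are linearly independent. By the Cayley--Hamilton theorem, $\chi(A)\theta_0=0$.

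\emph{Step 2: a convex feedback.}
On quadratic forms, the eigenvalues of the operator $\theta\mapsto A\theta$ are sums of two roots of $\chi$. The roots are $-3/2$ and odd multiples of $\mathrm i$, so no such sum is a root. Hence there is a quadratic form $\theta_1$ with
\begin{equation*}
\chi(A)\theta_1=-|y|^2,
\end{equation*}
where $\chi$ is applied to that operator. Let $\theta=\theta_0+\kappa\theta_1$, with $\kappa>0$.

For a smooth field $Z$ on $\R^m$, define the functions
\begin{align*}
\xi_i&=(Z+1)^i(Z+2)^{m-i}\theta, &&0\le i\le m,\\
a_i&=-(Z+1)^{i-1}(Z+2)^{m-i}\theta, &&1\le i\le m.
\end{align*}
They satisfy $\xi_i=\xi_{i-1}+a_i$ and $Za_i=-a_i-\xi_i$, so \eqref{chain} holds along the orbits of $Z$. By \eqref{chi}, $q\cdot\xi=\chi(Z)\theta$. Where the map $y\mapsto a(y)$ is a diffeomorphism, it therefore conjugates $Z$ to the chain \eqref{chain} closed by
\begin{equation}
\label{convex}
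q\cdot\xi+g(a)=0,\qquad g(a(y)):=-(\chi(Z)\theta)(y).
\end{equation}
Since $\sum_iq_i=1$, this equation determines $\xi_0$ from $a$.

First take $Z=A$. The polynomials $(s+1)^{i-1}(s+2)^{m-i}$, $1\le i\le m$, are a basis of the polynomials of degree less than $m$. So $a(y)$ is an invertible linear map $Ty$ plus $\kappa$ times a quadratic map, and $g(a(y))=\kappa|y|^2$. Choose $R$ such that $T$ maps the ball of Lemma \ref{rotation} into $\{|a|<R/2\}$.

For small $\kappa$, the map $y\mapsto a(y)$ is a diffeomorphism from $\{|Ty|<3R\}$ onto a neighbourhood of $\{|a|\le2R\}$, and it sends that ball into $\{|a|<R\}$. Moreover $g/\kappa\to|T^{-1}a|^2$ in $C^2$ as $\kappa\to0$. Fix $\kappa$ so small that, on $\{|a|\le2R\}$,
\begin{equation}
\label{bounds}
\nabla^2g\text{ is positive definite},\qquad |\nabla g|<\tfrac12\min_iq_i .
\end{equation}
All these properties persist when $A$ is replaced by $Z_\omega$ with $\omega$ large. Fix such an $\omega$. Then \eqref{chain} closed by \eqref{convex} realizes $Y$ in $\{|a|<R\}$, and $g$ is smooth and satisfies \eqref{bounds}.

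\emph{Step 3: exponentials.}
We need a $C^2$ form of the approximation of convex functions by log-sum-exp functions \cite{calafiore}. Let $\phi\ge0$ be smooth, supported in $\{|b|<2R\}$ and equal to $1$ near $\{|b|\le R\}$. For $|a|\le R$ put
\begin{equation*}
I_N(a)=\int\phi(b)\,e^{N[g(b)+\nabla g(b)\cdot(a-b)]}\,\mathrm db .
\end{equation*}
By Taylor's formula the bracket equals $g(a)-(a-b)^{\top}S(a,b)(a-b)$, with $S$ smooth and uniformly positive definite. The substitution $b=a+u/\sqrt N$ gives
\begin{equation*}
I_N(a)=\frac{e^{Ng(a)}}{N^{m/2}}\int\phi\big(a+\tfrac u{\sqrt N}\big)\,e^{-u^{\top}S(a,a+u/\sqrt N)u}\,\mathrm du .
\end{equation*}
The integrand and its first two derivatives in $a$ are bounded by a fixed polynomial in $u$ times a fixed Gaussian. So the last integral converges in $C^2$ to a positive function, and $N^{-1}\log I_N\to g$ in $C^2$.

Fix a large $N$ and replace the integral defining $I_N$ by a fine Riemann sum. By (P1), the chain still realizes $Y$ when $g$ in \eqref{convex} is replaced by
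\begin{equation*}
\frac1N\log\sum_{k\in\mathcal K}\alpha_ke^{N\nabla g(b_k)\cdot a},\qquad\alpha_k>0,\quad|b_k|<2R .
\end{equation*}
The resulting feedback is \eqref{feedback}, with
\begin{equation*}
\ell_k=N\big(q\cdot\xi+\nabla g(b_k)\cdot a\big).
\end{equation*}
Since $a_i=\xi_i-\xi_{i-1}$, the coefficients of $\ell_k$ in the variables $\xi_i$ add up to $N$. They are positive by \eqref{bounds}.

\section*{Appendix D}
\section*{Proof of Proposition \ref{game}}

\emph{Step 1: the multigraph.}
Two edges leave $o$. One goes directly to $d$ and is route $0$. The other is called $e_*$. For each $k\in\mathcal K$, a path with edges $e_{k0},\dots,e_{km}$ starts at the head of $e_*$. Two edges join the head of each $e_{ki}$ to $d$. They end two routes, which we call $s_{ki}$ and $r_{ki}$.

Let $\zeta$ be a real vector indexed by the routes other than $0$. Let $y_*$ and $y_{ki}$ be the sums of its entries over the routes through $e_*$ and $e_{ki}$. For $\beta,\sigma>0$, consider the system
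\begin{equation}
\label{ideal}
\begin{aligned}
\dot\zeta_{s_{ki}}&=-\zeta_{s_{ki}}-\sigma^{-1}\gamma_{ki}(y_*-\beta), && i\ge0,\\
\dot\zeta_{r_{ki}}&=-\zeta_{r_{ki}}-y_{ki}, && i\ge1,\\
\dot\zeta_{r_{k0}}&=-\zeta_{r_{k0}}-\sigma^{-1}\big(y_{k0}-\beta\alpha_ke^{-\zeta_{r_{k0}}}\big).
\end{aligned}
\end{equation}
We show that \eqref{ideal} realizes $Y$, and then that it is a limit of logit dynamics.

\emph{Step 2: an invariant subspace.}
Let $\mathcal L$ be the subspace parametrized by $(\xi_0,a,u)\in\R\times\R^m\times\R^{\mathcal K}$ through
\begin{gather*}
\zeta_{s_{ki}}=\gamma_{ki}\xi_0,\qquad \zeta_{r_{k0}}=u_k,\\
\zeta_{r_{ki}}=\sum_{j=i}^m\gamma_{kj}a_{j-i+1}\quad(i\ge1).
\end{gather*}
The parametrization is injective because $\gamma_{km}>0$. With $\xi_i=\xi_0+a_1+\dots+a_i$, on $\mathcal L$ we have
\begin{equation*}
y_{ki}=\sum_{j=i}^m\gamma_{kj}\xi_{j-i+1}\quad(i\ge1),\qquad y_{k0}=\ell_k(\xi)+u_k .
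\end{equation*}
Substitution shows that $\mathcal L$ is invariant, and that the dynamics on it consists of \eqref{chain} and
\begin{equation}
\label{fast}
\begin{aligned}
\sigma\dot\xi_0&=-\sigma\xi_0+\beta-\textstyle\sum_ky_{k0},\\
\sigma\dot u_k&=-\sigma u_k-y_{k0}+\beta\alpha_ke^{-u_k}.
\end{aligned}
\end{equation}
At every $\zeta$, the terms of \eqref{ideal} that contain $\sigma^{-1}$ form a vector in $\mathcal L$. The remaining terms form a triangular linear map with diagonal entries $-1$ and $-2$, which preserves $\mathcal L$. So the dynamics modulo $\mathcal L$ is linear with eigenvalues in $\{-1,-2\}$. By (P2) it suffices to realize $Y$ on $\mathcal L$.

\emph{Step 3: the fast variables.}
Put $y_{k0}=\beta w_k$. At $\sigma=0$, the right-hand sides of \eqref{fast} vanish exactly when
\begin{equation*}
w_k=\alpha_ke^{\ell_k(\xi)-\beta w_k}\quad\forall k,\qquad\sum_kw_k=1 .
\end{equation*}
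For $\beta=0$ these equations reduce to \eqref{feedback}, whose left-hand side has derivative $N$ in $\xi_0$ at the solution. By the implicit function theorem they have, for small $\beta$ and $a$ in any given ball, a solution $(\xi_0,w)$ that is smooth in $(a,\beta)$. By (P1) we can fix $\beta>0$ such that \eqref{chain}, closed by this $\xi_0$, realizes $Y$.

At this solution $\beta\alpha_ke^{-u_k}=y_{k0}>0$. Let $X$ and $U_k$ be the variations of $N\xi_0$ and $u_k$. With $a$ fixed and $\sigma=0$, the linearization of \eqref{fast} in fast time is
\begin{equation*}
X'=-N\sum_k(X+U_k),\qquad U_k'=-(X+U_k)-y_{k0}U_k .
\end{equation*}
Up to a positive diagonal factor, this is minus the gradient of the positive definite form $\frac12\sum_k[(X+U_k)^2+y_{k0}U_k^2]$. Its matrix is therefore Hurwitz. By (P3) we can fix $\sigma>0$ such that \eqref{ideal} realizes $Y$.

\emph{Step 4: affine games.}
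Choose weights $\mu_r^p>0$ and slopes $D_e^p\ge0$, with zero slopes on route $0$. Let $\tau^p=\sum_r\mu_r^p$. Choose any numbers $z_r^\circ$ for $r\ne0$, and define $z^\circ_0$ by $\sum_rz_r^\circ=\tau^1+\tau^2$. Since each route has its own last edge, the constant terms of the delays can be chosen so that $c_r^p(z^\circ)=C-\log\mu_r^p$. They can be taken positive when $C$ is large.

Regard \eqref{logit} as defined on the affine hull of $\mathcal Z$. For $\eta=1$ and $\zeta=z-z^\circ$, summing it over $p$ gives
\begin{equation*}
\dot\zeta_r=-\zeta_r-z_r^\circ+\sum_p\frac{\tau^p\mu_r^pe^{-\Delta_r^p}}{\sum_s\mu_s^pe^{-\Delta_s^p}},\quad
\Delta_r^p=\sum_{e\in r}D_e^p\sum_{s\ni e}\zeta_s .
\end{equation*}
The entries $\zeta_r$ with $r\ne0$ are coordinates for $z$. As $\mu_0^1,\mu_0^2\to\infty$, this system converges in $C^2$ on compact sets to
\begin{equation}
\label{limit}
\dot\zeta_r=-\zeta_r-z_r^\circ+\sum_p\mu_r^pe^{-\Delta_r^p},\qquad r\ne0 .
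\end{equation}
By continuity, \eqref{limit} is a limit of such systems also when some weights are zero.

Let $\delta>0$. For population $1$, take the slope $\delta^{m+1-i}$ on $e_{ki}$, and
\begin{equation*}
\mu^1_{r_{k0}}=\sigma^{-1}\delta^{-(m+1)},\qquad\mu^1_{r_{ki}}=\delta^{-(m+1-i)}\quad(i\ge1).
\end{equation*}
For population $2$, take the slope $\delta$ on $e_*$, the slope $1$ on the last edge of each $r_{k0}$, and
\begin{equation*}
\mu^2_{s_{ki}}=\gamma_{ki}/(\sigma\delta),\qquad\mu^2_{r_{k0}}=\beta\alpha_k/\sigma .
\end{equation*}
All other slopes and weights in \eqref{limit} are zero. Let $z^\circ_{r_{ki}}=\mu^1_{r_{ki}}$ and $z^\circ_{s_{ki}}=\mu^2_{s_{ki}}-\beta\gamma_{ki}/\sigma$. Then
\begin{gather*}
\Delta^1_{r_{ki}}=\delta^{m+1-i}\big(y_{ki}+\delta y_{k,i-1}+\dots+\delta^iy_{k0}\big),\\
\Delta^2_{s_{ki}}=\delta y_*,\qquad\Delta^2_{r_{k0}}=\zeta_{r_{k0}}+\delta y_* .
\end{gather*}
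Expanding the exponentials shows that \eqref{limit} converges to \eqref{ideal} in $C^2$ on compact sets as $\delta\to0$.

We now use (P1) three times. First fix a small $\delta$. Next replace the zero weights by small positive ones and take $\mu_0^1,\mu_0^2$ large. Finally add a small positive number to every slope. The result is a game with affine, strictly increasing delays whose aggregate dynamics realizes $Y$.

\emph{Step 5: the flows of the two populations.}
Fix a route flow $\hat z^1$ of population $1$. For $\kappa>0$, use $z$ and $v=\kappa(z^1-\hat z^1)$ as coordinates on the affine hull of $\mathcal Z$. The equation for $z$ is the aggregate dynamics, and
\begin{equation*}
\dot v=-v+\kappa\big(\tau^1\pi^1(z)-\hat z^1\big).
\end{equation*}
For $\kappa=0$ this pair of equations realizes $Y$ by (P2). By (P1) it does so for small $\kappa>0$, and hence \eqref{logit} realizes $Y$.

A solution that is bounded on the whole time axis satisfies $z^p(t)=\int_0^\infty e^{-s}\tau^p\pi^p(z(t-s))\,\mathrm ds$, which has positive entries. So the invariant manifold and the zero lie in the relative interior of $\mathcal Z$.

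\section*{Appendix E}
\section*{Proof of Theorem \ref{small}}

Consider the game of Example \ref{seven}. The proof reduces it to a cycle among three routes, similar to the Shapley polygons of \cite{gh}.

\emph{Step 1: best-response paths.}
A \emph{best-response path} is a Lipschitz curve in $\mathcal Z$ with $\dot z^p=u^p-z^p$, where, for almost every $t$, $(u^1,u^2)$ is a state that uses only routes that are optimal at $z(t)$. The constant paths are the Wardrop equilibria.

Trajectories of \eqref{logit} are Lipschitz uniformly in $\eta$, and $\pi_r^p\to0$ as $\eta\to\infty$, locally uniformly where $r$ is not optimal for $p$. So every sequence of trajectories with $\eta\to\infty$ has a subsequence that converges uniformly on $[0,1]$ to a best-response path.

For $i=1,\dots,5$, take the cost of route $i$ for the population to which it is assigned, minus the cost of that population's default route. Divide these five excess costs by $1,1,L,L,L^2$, and call the results $h_1,\dots,h_5$. They are affine functions of the edge flows.

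If only assigned routes are used, the flow on $e_1$ is $150+z_1+z_3+z_5$. In such states $h=B\big((z_i)_{i=1}^5-\bar z\big)$, where $B=B_0+O(1/L)$ and
\begin{equation*}
B_0=\begin{pmatrix}1&0&1&0&1\\1&1&1&1&1\\0&1&1&1&1\\0&0&1&1.1&1\\0&0&0&1&1\end{pmatrix},\qquad
B_0\bar z=\begin{pmatrix}22\\43\\42\\43\\40\end{pmatrix}.
\end{equation*}
Along a best-response path, $(u^1,u^2)$ uses only assigned routes. Write $u\in[0,150]^5$ for its flows on routes $1,\dots,5$. Since $h$ is affine,
\begin{equation}
\label{hdot}
\dot h=g-h,\qquad g=B(u-\bar z).
\end{equation}

\emph{Step 2: modes.}
Call $(I,u)$ a \emph{mode} if $I\subseteq\{1,\dots,5\}$, $u\in[0,150]^5$, $u_i=0$ for $i\notin I$, and $g_i=0$ for $i\in I$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So at almost every time at which $h\ge0$, the set $I=\{i:h_i=0\}$ and the vector $u$ form a mode.

We first describe the modes for $B=B_0$. Put $x=u-\bar z\ge-\bar z$.

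(a) If $5\notin I$, then $g_5<0$. Otherwise $x_4\ge20$, so $4\in I$, and $0=g_4=x_3+g_5+x_4/10\ge1$.

(b) If $5\in I$ and $4\notin I$, then $g_4=x_3-2<0$. Otherwise $3\in I$, and $0=g_3=x_2+x_3\ge1$.

(c) If $4,5\in I$, then $x_5=-x_4=10x_3$, so
\begin{gather*}
g_1=u_1+11u_3-12,\qquad g_2=u_1+u_2+u_3-3,\\
g_3=u_2+u_3-2 .
\end{gather*}
These formulas also show that $B_0$ is invertible. The set $I'=I\cap\{1,2,3\}$ cannot have two elements. Indeed, $\{1,2\}$ gives $u_2=-9$, $\{1,3\}$ gives $u_1=-10$, and $\{2,3\}$ gives both $u_2+u_3=3$ and $u_2+u_3=2$. For the smaller sets we find
\begin{equation*}
\begin{array}{c|c|c}
I'&(g_1,g_2,g_3)&g_1+4g_2+14g_3\\ \hline
\emptyset&(-12,-3,-2)&-52\\
\{1\}&(0,9,-2)&8\\
\{2\}&(-12,0,1)&2\\
\{3\}&(10,-1,0)&6
\end{array}
\end{equation*}

As $L\to\infty$, every limit of modes of $B$ is a mode of $B_0$. By compactness we can fix a large $L$ and a number $\kappa>0$ such that $B$ is invertible and its modes satisfy the following.
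\begin{itemize}
\item In case (a), $g_5\le-\kappa$. In case (b), $g_4\le-\kappa$.
\item In case (c), $|I'|\ne2$. If $I'=\emptyset$, then $g_1,g_2,g_3\le-\kappa$.
\item In case (c) with $|I'|=1$, some $g_i$ is negative and $g_1+4g_2+14g_3\ge1$.
\end{itemize}
Since the entries of $B_0\bar z$ are at most $43$, we can also assume that $g_i\ge1$ for every $u\in[0,150]^5$ with $u_i\ge50$.

\emph{Step 3: behaviour of best-response paths.}
Define
\begin{gather*}
\rho=|h_4|+|h_5|+|\min(h_1,h_2,h_3)|,\\
W=h_1+4h_2+14h_3 .
\end{gather*}
Suppose that the least excess cost of a population is negative. Then its default route is not optimal, so one of its minimizing routes has $u_i\ge50$. By \eqref{hdot}, the least excess cost grows at rate at least $1$ at almost every such time. Hence $h\ge0$ for all $t\ge L^2\rho(0)$.

From then on Step 2 applies. First, $h_5$ decreases at rate at least $\kappa$ while it is positive, so it reaches zero and stays there. Then the same happens to $h_4$, and then to $\min(h_1,h_2,h_3)$. All speeds are bounded, so there is a constant $C$, depending only on the game, such that
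\begin{equation}
\label{rho}
\rho(t)=0\qquad\forall t\ge C\rho(0).
\end{equation}
When $\rho=0$ and $W>0$, we are in case (c) with $I'$ nonempty and different from $\{1,2,3\}$. So $|I'|=1$ at almost every such time, and
\begin{equation}
\label{W}
\dot W\ge1-W .
\end{equation}

A constant path has $\rho=0$ by \eqref{rho}, and $g=h\ge0$ by \eqref{hdot}. This excludes $|I'|=1$, so $h=0$. Since $B$ is invertible, the state in Example \ref{seven} is the only Wardrop equilibrium.

\emph{Step 4: small noise.}
Let $U$ be the set of states with $\rho<\delta$ and $W>1/2$. It is relatively open. It is nonempty for large $L$, because $h=(1,0,0,0,0)$ is attained by the admissible flows $\bar z+\frac1{11}(0,-1,1,-10,10)+O(1/L)$.

Fix $\delta>0$ so small that $C\delta\le0.1$ and that $W$ changes by at most $0.1$ in time $C\delta$. Consider a best-response path starting in the closure of $U$. By \eqref{rho} and \eqref{W}, it satisfies $W\ge0.4$ on $[0,1]$, $\rho(1)=0$, and $W(1)\ge1-0.6e^{-0.9}>1/2$. In particular it lies in $U$ at time $1$.

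By the compactness in Step 1, for all large $\eta$, every trajectory of \eqref{logit} starting in $U$ has $W>1/4$ on $[0,1]$ and lies in $U$ at time $1$. By iteration, $W>1/4$ for all $t\ge0$. The function $W$ is affine in the edge flows and vanishes at the equilibrium, which gives the constant $c$.

Finally, the fixed point of \eqref{logit} tends to the Wardrop equilibrium as $\eta\to\infty$, again by Step 1. For large $\eta$ it has $W<1/4$, so no trajectory starting in $U$ converges.

\end{document}
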